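# On Prediction Error and Regret Bounds in Bayesian Optimization with Gaussian Noise: A Short Proof and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang, Petra and Chiang state a pointwise bound on the prediction error of a Gaussian process (GP) in the frequentist setting with Gaussian noise. From it they deduce a cumulative regret bound for GP-UCB with a logarithmic exploration parameter. We prove the pointwise bound, with a smaller constant, from one orthogonal projection. The proof needs the sample points to be independent of the noise, a condition that the original argument uses without stating. The regret theorem cannot be proved at full strength, because it is false. We give instances satisfying all its assumptions on which GP-UCB has regret at least $T/25$ with probability tending to one, while the claimed bound is $\mathcal O(\sqrt T\log^{3/2}T)$. We then prove the regret inequality with a corrected exploration parameter. The rates claimed for squared exponential and Matérn kernels are neither proved nor disproved here.

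## 1. Introduction

Bayesian optimization (BO) addresses the problem

$$\underset{x\in C}{\text{maximize}}\quad f(x),\qquad C\subset\mathbb R^d,$$

when only noisy evaluations of $f$ are available. It fits a GP to the data and chooses the next point from the posterior mean $\mu_t$ and standard deviation $\sigma_t$. In the frequentist setting, $f$ is a fixed function of norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of the kernel.

The analysis of the upper confidence bound algorithm GP-UCB in [2] turns an inequality $|f-\mu_{t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ into cumulative regret $R_T=\mathcal O(\sqrt{T\beta_T\gamma_T})$. Here $\gamma_T$ is the maximum information gain. In the frequentist bounds of [3, 4], $\beta_T$ is itself of order $\gamma_T$.

In [1], it is claimed that a logarithmic $\beta_T$ suffices under Gaussian noise. Let $c_\sigma=\sigma_\epsilon/\sigma$ be the ratio of the true to the assumed noise level. Theorem 3.3 of [1] states that, at given $x$ and $t$, with probability at least $1-\delta$,

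$$|f(x)-\mu_t(x)|\le\Big(B+c_\sigma\sqrt{2\log(1/\delta)}\Big)\sigma_t(x).\tag{1.1}$$

Theorem 4.4 of [1] concerns an $L$-Lipschitz $f$ on a convex compact $C\subseteq[0,r]^d$ and the parameter

$$\beta_t^{1/2}=B+c_\sigma\sqrt{2\log(2\pi_t/\delta)+2d\log(1+rt^2L)},\tag{1.2}$$

where $\sum_t1/\pi_t=1$, the standard choice being $\pi_t=\pi^2t^2/6$. It states that, for every $T$,

$$\mathbb P\Big\{R_T\le\sqrt{C_1T\beta_T\gamma_T}+2\Big\}\ge1-\delta,\qquad C_1=\frac8{\log(1+\sigma^{-2})}.\tag{1.3}$$

The proof of (1.1) treats the weights of the observations in $\mu_t(x)$ as nonrandom. This is justified for sample points independent of the noise, but the points chosen by GP-UCB depend on the noise.

With independence assumed, the one-sided form of (1.1) was proved earlier by Vakili et al. [5, Theorem 1]. Theirs is the shortest earlier proof we know. The adaptive case was posed as a problem in [6]. Lattimore [7], in continuous time, and Hu and Simchi-Levi [8], in discrete time, showed that it requires wider intervals. They use specially constructed sampling rules, and [8] leaves the regret of GP-UCB open.

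Regret lower bounds for other choices of the exploration parameter appear in [9, 10, 11]. The work closest to our counterexample is that of Hamidi and Bayati [12], who defeat uninflated linear Thompson sampling by adding up small biases from many two-dimensional blocks. We borrow that idea. In our version the domain is fixed in time, the noise is correctly specified, and GP-UCB creates the biases through its own choices.

Our contributions are listed in Table 1. First, we give a short proof of (1.1). Second, we disprove (1.3). Third, we use the same projection to derive a valid replacement for (1.2). This last result is essentially known.

| Statement | Status | Location |
|---|---|---|
| (1.1), points independent of the noise | True, with a smaller constant | Theorem 3.1 |
| (1.1), points chosen by GP-UCB | False | Corollary 4.4 |
| (1.3) with the parameter (1.2) | False | Corollary 4.4 |
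| (1.3) with $\beta_t=B^2+2c_\sigma^2(\gamma_{t-1}+\log(1/\delta))$ | True | Theorem 4.6 |

*Table 1. Status of the two central theorems of [1].*

Section 2 fixes notation. Section 3 treats the prediction error and Section 4 the regret. Section 5 concludes.

## 2. Background

### 2.1. Gaussian process

We observe $y_i=f(x_i)+\epsilon_i$. For a kernel $k$ and an assumed noise level $\sigma>0$, put

$$K_t=[k(x_i,x_j)]_{i,j\le t},\qquad G_t=K_t+\sigma^2I,\qquad k_t(x)=[k(x_i,x)]_{i\le t}.$$

The posterior is given by

$$\mu_t(x)=k_t(x)^TG_t^{-1}y_{1:t},\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^TG_t^{-1}k_t(x).\tag{2.1}$$

### 2.2. Upper confidence bound

In round $t\ge1$, GP-UCB samples

$$x_t\in\operatorname*{argmax}_{x\in C}\ \mu_{t-1}(x)+\beta_t^{1/2}\sigma_{t-1}(x).$$

We assume the maximum is attained, as it is for continuous $k$ and compact $C$. In the counterexample, $C$ is an interval and ties go to the smallest $x$. Remark 4.5 covers other tie rules.

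### 2.3. Cumulative regret

For a maximizer $x^*$ of $f$, let $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$. The information gain of the samples is

$$I_t=\frac12\log\det(I+\sigma^{-2}K_t)=\frac12\sum_{i=1}^t\log\big(1+\sigma^{-2}\sigma_{i-1}^2(x_i)\big),\tag{2.2}$$

where the second equality follows by taking successive Schur complements. Let $\gamma_t$ be the supremum of $I_t$ over $C^t$, with $\gamma_0=0$. It is nondecreasing in $t$.

### 2.4. Basic assumptions

The hypotheses of [1, Theorem 4.4] are the following.

**Assumption 2.1.** The kernel satisfies $k(x,x)=1$ on $C$, and $\|f\|_{\mathcal H_k}\le B$ with $B\ge1$.

**Assumption 2.2.** The $\epsilon_t$ are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables, with $\sigma_\epsilon>0$.

**Assumption 2.3.** The set $C\subseteq[0,r]^d$ is convex and compact, and $f$ is $L$-Lipschitz.

Our positive results use only the first two. The counterexample satisfies all three.

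We also use the standard normal tail bound

$$\mathbb P\{Z^2>u\}\le\mathbb P\{\chi_2^2>u\}=e^{-u/2},\qquad Z\sim\mathcal N(0,1),\ u\ge0.\tag{2.3}$$

## 3. Prediction error bound with Gaussian noise

### 3.1. Pointwise prediction error

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $x_1,\dots,x_t$ be deterministic or independent of the noise. For given $x\in C$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|f(x)-\mu_t(x)|\le\sqrt{B^2+2c_\sigma^2\log(1/\delta)}\ \sigma_t(x).$$

*In particular, (1.1) holds.*

*Proof.* In the Hilbert space $\mathcal H_k\oplus\mathbb R^t$, with $e_i$ the standard basis of $\mathbb R^t$, set

$$\psi_i=(k(\cdot,x_i),\sigma e_i),\qquad q=(k(\cdot,x),0),\qquad z=(f,\epsilon_{1:t}/\sigma).$$

The $\psi_i$ have Gram matrix $G_t$. Also $\langle q,\psi_i\rangle=k(x_i,x)$ and $\langle z,\psi_i\rangle=y_i$. The orthogonal projection onto $\{\psi_1,\dots,\psi_t\}^\perp$ is $Pp=p-\sum_{i,j}\psi_i(G_t^{-1})_{ij}\langle\psi_j,p\rangle$, so (2.1) reads

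$$f(x)-\mu_t(x)=\langle z,Pq\rangle,\qquad\sigma_t(x)=\|Pq\|.\tag{3.1}$$

Write $Pq=(g,h)$ and condition on the sample points. Then $h$ is fixed, so $h^T\epsilon_{1:t}=\sigma_\epsilon\|h\|Z$ for a standard normal $Z$. By Cauchy–Schwarz,

$$|\langle z,Pq\rangle|\le B\|g\|+c_\sigma|Z|\,\|h\|\le\sqrt{B^2+c_\sigma^2Z^2}\ \|Pq\|.$$

Apply (2.3) with $u=2\log(1/\delta)$. ∎

**Remark 3.2.** The projection replaces the cited noise-free error lemma, the spectral decomposition and the Schur complement comparison of [1]. Relative to [5], the proof streamlines the same underlying idea. The variance decomposition proved as Proposition 1 there becomes $\|Pq\|^2=\|g\|^2+\|h\|^2$, which needs no verification. Bounding bias and noise together then removes the cross term from $\beta$. A related description of $\sigma_t$ as a worst-case error in an enlarged space is given in [13, Section 3.4].

### 3.2. Prediction error for adaptive samples

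Identity (3.1) is algebraic, so it holds however the points are chosen. For adaptive points, though, $Z$ need not be normal. We bound $\|Pz\|$ instead. This gives the bound of [3, 4] in the sharper form obtained by mixing likelihood ratios [14, 15].

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold. Let each $x_i$ be a measurable function of the earlier observations and of randomness independent of the noise. With probability at least $1-\delta$, for all $t\ge0$ and $x\in C$,*

$$|f(x)-\mu_t(x)|\le\sqrt{B^2+2c_\sigma^2\big(\gamma_t+\log(1/\delta)\big)}\ \sigma_t(x).$$

*Proof.* Let $n(y;a,v)$ be the normal density with mean $a$ and variance $v$, and define

$$M_t=\prod_{i=1}^t\frac{n\big(y_i;\ \mu_{i-1}(x_i),\ c_\sigma^2(\sigma_{i-1}^2(x_i)+\sigma^2)\big)}{n\big(y_i;\ f(x_i),\ \sigma_\epsilon^2\big)}.$$

Given the past and $x_i$, the $i$th denominator is the true density of $y_i$, and the numerator is another probability density. Hence $M_t$ is a nonnegative martingale with $M_0=1$. Ville's maximal inequality gives $\sup_tM_t\le1/\delta$ with probability at least $1-\delta$.

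For any fixed points, the numerators are the successive conditional densities of $\mathcal N(0,c_\sigma^2G_t)$, so their product is the density of that law. This is an identity in $(x_{1:t},y_{1:t})$ and therefore holds along every sample path. Taking logarithms,

$$2c_\sigma^2(\log M_t+I_t)=\sigma^{-2}\|\epsilon_{1:t}\|^2-y_{1:t}^TG_t^{-1}y_{1:t}=\|Pz\|^2-\|f\|_{\mathcal H_k}^2.$$

On the event above, $\|Pz\|^2\le B^2+2c_\sigma^2(\gamma_t+\log(1/\delta))$ for every $t$. By (3.1), $|f(x)-\mu_t(x)|\le\|Pz\|\,\sigma_t(x)$. ∎

## 4. Cumulative regret bound for GP-UCB

### 4.1. A counterexample for the logarithmic parameter

The feature space contains $m$ orthogonal planes. GP-UCB samples each plane twice, and its second choice follows the sign of the first noise term. This biases the estimate of one coordinate downward in every plane. The biases add up at the maximizer, which is then never sampled.

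Fix an integer $m\ge10^4$ and let $\sigma=\sigma_\epsilon=m^{-1/2}$. Take an orthonormal basis $w,s,u_1,v_1,\dots,u_m,v_m$ of $\mathbb R^{2m+2}$, and put

$$v=\frac1{\sqrt m}\sum_{i=1}^mv_i,\qquad a_i^\pm=\pm0.6\,u_i+0.8\,v_i,\qquad a^*=0.8\,s+0.6\,v,\qquad\theta=\frac{s+v-w}{10}.$$

Let $p_1,\dots,p_{3m+2}$ be the list

$$s,\ u_1,\dots,u_m,\ a_1^+,a_1^-,\dots,a_m^+,a_m^-,\ a^*.$$

These are unit vectors orthogonal to $w$. On $C=[0,3m+2]$ define

$$\phi(x)=|\cos\pi x|\,w+|\sin\pi x|\,p_j\quad\text{for }x\in[j-1,j],$$

$$k(x,x')=\phi(x)^T\phi(x'),\qquad f(x)=\theta^T\phi(x).$$

The map $\phi$ is $\pi$-Lipschitz, $\|\phi(x)\|=1$, and $\|f\|_{\mathcal H_k}\le\|\theta\|=\sqrt3/10$. Thus Assumptions 2.1 and 2.3 hold with $d=B=L=1$ and $r=3m+2$. The relevant values of $f$ are

$$\theta^Tw=-0.1,\quad\theta^Ts=0.1,\quad\theta^Tu_i=0,\quad\theta^Ta_i^\pm=0.08\sigma,\quad\theta^Ta^*=0.14.\tag{4.1}$$

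The maximizer is $x^*=3m+3/2$, where $\phi(x^*)=a^*$.

All the randomness is handled by one event. Write $\xi_i=\epsilon_{i+2}$ for $1\le i\le m$.

**Lemma 4.1.** *Let $T>2m+2$. With probability at least $1-2Te^{-m/20000}$, the following all hold:*

- *(a) $0<|\epsilon_t|\le0.01$ for all $t\le T$;*
- *(b) $m^{-1/2}\sum_{l=1}^j\epsilon_{m+2+l}\le0.01$ for all $j\le m$;*
- *(c) $m^{-1/2}\sum_{i=1}^m|\xi_i|\ge1/2$.*

*Proof.* Conditions (a) and (b) involve $T+m$ centered normal variables of variance at most $1/m$. By (2.3), each violates its condition with probability at most $e^{-m/20000}$.

For (c), put $Z_i=\sqrt m\,\xi_i$ and let $\Phi$ be the standard normal distribution function. Markov's inequality gives

$$\mathbb P\Big\{\sum_i|Z_i|<m/2\Big\}\le\big(e^{1/2}\,\mathbb Ee^{-|Z_1|}\big)^m=\big(2e\,\Phi(-1)\big)^m<0.9^m<e^{-m/20000}.$$

A union bound finishes the proof, since $T+m+1\le2T$. ∎

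Let $a_i=a_i^+$ if $\xi_i>0$, and $a_i=a_i^-$ otherwise.

**Lemma 4.2.** *Suppose (a)–(c) hold and $1\le\beta_t\le10^{-4}m$ for all $t\le T$. Then the features $\phi(x_t)$ sampled by GP-UCB are:*

1. *$w,s,u_1,\dots,u_m$, in this order;*
2. *then $a_1,\dots,a_m$, once each, in some order;*
3. *then $s$ in every remaining round up to $T$.*

*Proof.* In round 1 all points tie, so $x_1=0$ and $\phi(x_1)=w$. Suppose the pattern holds before round $t\ge2$. Put $b=\beta_t^{1/2}$ and $\tau=1+\sigma^2$. Then

$$b\ge1,\qquad\sigma\le b\sigma\le0.01,\qquad1\le\tau\le1.0001.$$

Let $X$ have the sampled features as rows, and let $V=X^TX+\sigma^2I$. For any $p\in\mathbb R^{2m+2}$ define

$$\hat\mu(p)=p^TV^{-1}X^Ty_{1:t-1},\qquad\hat\sigma(p)=\sigma\sqrt{p^TV^{-1}p},\qquad U(p)=\hat\mu(p)+b\,\hat\sigma(p).$$

These are the formulas (2.1) for the kernel $p^Tp'$, written in feature space. So the algorithm maximizes $U(\phi(x))$.

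The function $U$ is a linear form plus a norm, hence subadditive and positively homogeneous. We have $\hat\sigma(p)\le\|p\|$, and $U(p)=b$ for a unit vector orthogonal to all samples. By the induction hypothesis, $V$ is block diagonal with respect to $\mathbb Rw$, $\mathbb Rs$ and the planes $\operatorname{span}(u_i,v_i)$. Each block can therefore be treated separately.

*Step 1: the two lines.* Suppose a unit vector $p$ is the only vector sampled in its block, and its $n\ge1$ observations have mean $\bar y$. Then $\hat\mu(p)=n\bar y/(n+\sigma^2)$ and $\hat\sigma(p)=\sigma/\sqrt{n+\sigma^2}\le\sigma$. With (a) and (4.1), this gives

$$U(w)<0,\qquad\text{and}\qquad0.08<U(s)\le0.12\quad\text{if }t\ge3.\tag{4.2}$$

If $t=2$, then $U(p_j)=b$ for every $j$. In both cases $U^*=\max_jU(p_j)$ is positive, so

$$U(\phi(x))\le|\cos\pi x|\,U(w)+|\sin\pi x|\,U^*<U^*\quad\text{whenever }\cos\pi x\ne0.$$

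The algorithm therefore selects the first $p_j$ in the list that attains $U^*$. For $t=2$ this is $s$. Assume $t\ge3$ from now on.

*Step 2: the planes.* Plane $i$ is in one of three states.

It is *new* if it has not been sampled. Then $U(u_i)=U(a_i^\pm)=b$.

It is *open* if only $u_i$ has been sampled. The observation was $\xi_i$, so $U(u_i)\le0.02$ and

$$U(a_i^\pm)=\pm0.6\,\xi_i/\tau+b\sqrt{0.64+0.36\,\sigma^2/\tau}.$$

Thus $a_i$ is strictly the best of the three listed vectors in this plane, and

$$0.8b\le U(a_i)\le0.8b+0.012<b.\tag{4.3}$$

It is *closed* if $u_i$ and $a_i$ have both been sampled. The observations were $\xi_i$ and $y_i'=0.08\sigma+\xi_i'$, where $\xi_i'$ is the noise in the round that sampled $a_i$. By (a), the vector $(\xi_i,y_i')$ has norm at most $0.02$. The Gram matrix of $u_i,a_i$ has eigenvalues $1\pm0.6$, so both singular values of this block of $X$ exceed $1/2$. The corresponding block of $V^{-1}X^T$ then has norm at most $2$, and every unit vector $p$ in the plane satisfies

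$$\hat\sigma(p)\le2\sigma,\qquad U(p)\le0.04+2b\sigma\le0.06.\tag{4.4}$$

Since $u_i^Ta_i=0.6\operatorname{sign}\xi_i$, inverting the $2\times2$ matrix in (2.1) gives

$$\hat\mu(v_i)=A\big(\tau y_i'-0.6\,|\xi_i|\big),\qquad A=\frac{0.8}{\tau^2-0.36},\qquad1\le A\le A\tau\le1.25.\tag{4.5}$$

The term $-|\xi_i|$ is the bias caused by the algorithm's choice of sign.

*Step 3: the maximizer.* Let $J$ be the set of closed planes. For $i\notin J$ we have $\hat\mu(v_i)=0$. Whatever the order in which the planes were closed, $\sum_{i\in J}\xi_i'=\sum_{l=1}^{|J|}\epsilon_{m+2+l}$. Hence (b) gives $m^{-1/2}\sum_{i\in J}y_i'\le0.09$, and (4.5) gives

$$\hat\mu(v)\le0.12-\frac{0.6}{\sqrt m}\sum_{i\in J}|\xi_i|.\tag{4.6}$$

In particular $U(v)\le0.12+b$, so

$$U(a^*)\le0.8\,U(s)+0.6\,U(v)\le0.168+0.6b<0.8b.\tag{4.7}$$

If all planes are closed, then (4.6), (c) and (4.4) give

$$\hat\mu(v)\le-0.18,\qquad\hat\sigma(v)^2=\frac1m\sum_i\hat\sigma(v_i)^2\le4\sigma^2.\tag{4.8}$$

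In that case $U(v)<0$, and therefore $U(a^*)<0.8\,U(s)$.

*Step 4: the next sample.* We compare (4.2), (4.3), (4.4) and (4.7).

- If some plane is new, then $U^*=b$, attained only in new planes. The first maximizer in the list is the next $u_i$.
- If no plane is new and some plane is open, then $U^*\ge0.8b$, attained only at vectors $a_i$ of open planes.
- If all planes are closed, their listed vectors have $U\le0.06<U(s)$, and also $U(a^*)<U(s)$. So $s$ is selected.

In each case the pattern continues. ∎

**Theorem 4.3.** *The instance above has $\gamma_T\le(m+1)\log(1+T)$. Let $T>2m+2$, and run GP-UCB with any parameters satisfying $1\le\beta_t\le10^{-4}m$ for $t\le T$. With probability at least $1-2Te^{-m/20000}$,*

$$R_T\ge\frac T{25}\qquad\text{and}\qquad f(x^*)-\mu_{2m+2}(x^*)>0.07\sqrt m\ \sigma_{2m+2}(x^*).$$

*Proof.* For any $T$ points, $X^TX$ has order $2m+2$ and trace $T$. The arithmetic–geometric mean inequality gives

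$$I_T=\frac12\log\det(I+mX^TX)\le(m+1)\log\Big(1+\frac{mT}{2m+2}\Big)\le(m+1)\log(1+T).$$

Now work on the event of Lemma 4.1. By Lemma 4.2 and (4.1), every sampled point has $f(x_t)\le0.1$, while $f(x^*)=0.14$. Hence $R_T\ge0.04\,T$.

After $2m+2$ samples all planes are closed. Step 1 and (4.8) give

$$\mu_{2m+2}(x^*)\le0.8(0.11)-0.6(0.18)<0,\qquad\sigma_{2m+2}(x^*)\le0.8\sigma+0.6(2\sigma)=\frac2{\sqrt m}.$$

These imply the second inequality. ∎

**Corollary 4.4.** *For every $\delta\in(0,1)$, the bound (1.3) with the parameter (1.2) is false under Assumptions 2.1–2.3. It remains false if the regret bound is multiplied by any fixed constant and any fixed power of $\log T$. The bound (1.1) is also false for points chosen by GP-UCB.*

*Proof.* On our instance, with $\pi_t=\pi^2t^2/6$, formula (1.2) is the increasing sequence

$$\beta_t^{1/2}=1+\sqrt{2\log\frac{\pi^2t^2}{3\delta}+2\log\big(1+(3m+2)t^2\big)}.$$

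Take $T=\lfloor e^{m/10^5}\rfloor$ and let $m\to\infty$. Then $\beta_T=(8+o(1))\log T$, which is at most $10^{-4}m$ for large $m$. Also $2Te^{-m/20000}\to0$. By Theorem 4.3, $R_T\ge T/25$ with probability tending to one.

On the other hand, $C_1<1$ and $\gamma_T=\mathcal O(\log^2T)$. So the bound in (1.3) is $\mathcal O(\sqrt T\log^{3/2}T)$.

Finally, the coefficient in (1.1) is $1+\sqrt{2\log(1/\delta)}$, which is eventually smaller than $0.07\sqrt m$. ∎

For a single explicit instance, take $m=10^7$, $T=10^{20}$ and $\delta=0.01$. Then $\beta_T<500$ and $\gamma_T<5\cdot10^8$, so (1.3) asserts that $R_T\le5\cdot10^{15}+2$ with probability at least $0.99$. In fact $R_T\ge4\cdot10^{18}$ with probability above $1-10^{-190}$.

**Remark 4.5.** The tie rule serves only to fix the first $m+2$ points. The algorithm in [1] permits initial samples. If these $m+2$ deterministic points are supplied as the initial samples, the proof applies to every tie rule.

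### 4.2. A corrected regret bound

The inequality in (1.3) holds once $\beta_t$ accounts for adaptivity. The deduction is the standard one from [2].

**Theorem 4.6.** *Let Assumptions 2.1 and 2.2 hold, and run GP-UCB with*

$$\beta_t=B^2+2c_\sigma^2\big(\gamma_{t-1}+\log(1/\delta)\big).$$

*With probability at least $1-\delta$, we have $R_T\le\sqrt{C_1T\beta_T\gamma_T}$ for all $T\ge1$.*

*Proof.* On the event of Theorem 3.3, the choice of $x_t$ gives

$$f(x^*)\le\mu_{t-1}(x_t)+\beta_t^{1/2}\sigma_{t-1}(x_t)\le f(x_t)+2\beta_t^{1/2}\sigma_{t-1}(x_t).$$

By concavity, $u\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}u)$ for $u\in[0,1]$. So (2.2) yields $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T/4$. Since $\beta_t$ is nondecreasing, Cauchy–Schwarz gives $R_T^2\le4\beta_TT\cdot C_1\gamma_T/4$. ∎

**Remark 4.7.** For a guarantee covering all kernels and noise levels, this $\beta_t$ is within a factor of order $\log T$ of what is needed. On the instances of Corollary 4.4, every schedule with $1\le\beta_t\le\gamma_T/(20000\log(1+T))$ falls under Theorem 4.3 and has linear regret with probability tending to one. Other algorithms do attain regret $\sqrt{T\gamma_T}$ up to logarithmic factors. Batched elimination [16] is one, and it applies a bound like Theorem 3.1 within each batch.

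## 5. Conclusions

The pointwise bound of [1] follows from one projection when the sample points are independent of the noise. That condition cannot be dropped for GP-UCB, and the general regret theorem of [1] is false as stated. It holds with the larger parameter of Theorem 4.6.

Our counterexamples use specially built finite-rank kernels, with rank and noise level depending on the horizon. They do not decide the asymptotic rates that [1] claims for GP-UCB and GP Thompson sampling with a fixed squared exponential or Matérn kernel. The arguments for those rates in [1] apply (1.1) to adaptive samples and so do not establish them. We have not established them either.

## References

[1] J. Wang, H. Wang, C. G. Petra, and N.-Y. Chiang. On improved regret bounds in Bayesian optimization with Gaussian noise. arXiv:2412.18789, 2024.

[2] N. Srinivas, A. Krause, S. M. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

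[3] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[4] S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.

[5] S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, and D. Shiu. Optimal order simple regret for Gaussian process bandits. arXiv:2108.09262, 2021.

[6] S. Vakili, J. Scarlett, and T. Javidi. Open problem: Tight online confidence intervals for RKHS elements. *COLT*, 2021.

[7] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, PMLR 195:2095–2113, 2023.

[8] H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

[9] W. Wang and X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, revised version.

[10] Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.

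[11] A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

[12] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

[13] M. Kanagawa, P. Hennig, D. Sejdinovic, and B. K. Sriperumbudur. Gaussian processes and kernel methods: A review on connections and equivalences. arXiv:1807.02582, 2018.

[14] H. Flynn and D. Reeb. Tighter confidence bounds for sequential kernel regression. arXiv:2403.12732, 2024.

[15] J. Kirschner, A. Krause, M. Meziu, and M. Mutný. Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

[16] Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. arXiv:2110.07788, 2021.
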